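\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\wo}[1]{\mathtt{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Integration by parts and\\ the entropy of non-Hermitian spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take an $N\times N$ real or complex matrix with independent, centered, isotropic entries having bounded moments of all orders, and add a Ginibre component of arbitrarily small but fixed variance. We prove that, if the fourth absolute moment of the entries is the Gaussian one, then the joint law of all $N$ eigenvalues is within relative entropy $O(1/N)$ of the Ginibre law. The rate is optimal and the fourth moment condition cannot be dropped. More generally, two such matrices with the same Gaussian component and the same fourth absolute moment have spectra at total variation distance $O(N^{-1/2})$. The proof rests on a representation formula for conditional expectations given the spectrum, obtained by integrating by parts along similarity orbits.
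\end{abstract}

\section{Introduction}

Let $X$ be a standardised random vector, let $Z$ be an independent standard Gaussian vector, and set $X_t=\sqrt t\,X+\sqrt{1-t}\,Z$. Nourdin, Peccati and Swan \cite{NPS} write the relative score of $X_t$ as the conditional expectation of a term built from $Z$ and a Stein matrix of $X$. They deduce that a smoothed sum of $N$ independent terms is within $O(1/N)$ of the Gaussian in Fisher information and relative entropy. Such rates are now well understood for sums, see \cite{JB,ABBN,CFP,DF}.

In this paper we obtain the same entropic rate for a nonlinear statistic of growing dimension, the spectrum $\lambda(X_t)$ of a non-Hermitian $N\times N$ matrix. Here $Z$ is a Ginibre matrix and $X$ has independent, centered, isotropic entries, normalised like those of $Z$, with bounded moments of all orders. If their fourth absolute moment is the Gaussian one, then for every fixed $t<1$
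\begin{equation}\label{eq:main}
D\big(\lambda(X_t)\,\|\,\lambda(Z)\big)\le C/N
\end{equation}
(see Theorem \ref{thm:main}). The trace of $X_t$ is exactly the smoothed sum of \cite{NPS}. Thus the $N$ eigenvalues jointly approach their Ginibre counterparts as fast as their sum does, although $D(X_t\|Z)$ is in general of order $N^2$.

Universality for non-Hermitian spectra is known for correlation functions of fixed order \cite{TV,CESedge,MO,DY}, for extreme eigenvalues \cite{CEX} and for linear statistics \cite{CESc,CESr}. Those results need no Gaussian component and, apart from \cite{TV}, no matching of fourth moments. Each concerns a particular family of observables, whereas \eqref{eq:main} covers all measurable functions of the spectrum at once. We know of no earlier comparison of this kind for non-Hermitian matrices. As in \cite{NPS}, and in Johansson's theorem for Hermitian matrices \cite{Jo}, the Gaussian component is fixed. Our constants are not explicit and we make no claim for $t=1$.

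The bound of \cite{NPS} removes the conditioning by Jensen's inequality. Here all the gain comes from the conditioning, and we estimate it by duality, as in Poly's lemma from that paper. We show that conditioning on the spectrum shrinks a Hermite monomial of degree $k$ in the entries of $Z$ by a factor $N^{-k/2}$. To do so we solve the integration by parts identities which express invariance under similarities. Solving such identities by a contracting iteration is familiar from matrix integrals with a small coupling constant \cite{CGM,GN}. We have no small parameter, and the main work is to construct a contraction for every $t<1$.

Section \ref{sec:def} contains the definitions and the integration by parts formula, and encodes its leading terms as relations between words. Section \ref{sec:free} proves a density lemma in free probability. In Section \ref{sec:rep} we use it to obtain the representation formula, which is transferred to matrices in Section \ref{sec:cond}. The information bounds are derived in Section \ref{sec:info}.

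\section{Integration by parts and words}\label{sec:def}

Let $\K$ be $\R$ or $\C$. Fix $0<t<1$, put $\alpha=\sqrt{1-t}$ and $\beta=\sqrt t$, and choose $1<\gamma<1/\beta$. Fix also numbers $\kappa$ and $c_1,c_2,\ldots$

\begin{definition}
A matrix $X=(\xi_{ij}/\sqrt N)_{i,j\le N}$ is \emph{admissible} if the $\xi_{ij}$ are independent, $\K$-valued, and satisfy
\[
E\xi_{ij}=0,\quad E|\xi_{ij}|^2=1,\quad E|\xi_{ij}|^4=\kappa,\quad E|\xi_{ij}|^n\le c_n\ \ (n\ge1),
\]
as well as $E\xi_{ij}^2=0$ when $\K=\C$.
\end{definition}

The \emph{Ginibre matrix} $Z$ corresponds to Gaussian entries, for which $\kappa=3$ if $\K=\R$ and $\kappa=2$ if $\K=\C$. It is always independent of the other matrices, and $X_t=\beta X+\alpha Z$. We write $\lambda(M)$ for the multiset of eigenvalues of $M$. A function $g(M)$ is \emph{spectral} if it is a bounded real Borel function of $\lambda(M)$. Constants $C$ may depend on all fixed parameters, but never on $N$ or $g$. An event is \emph{overwhelming} if its complement has probability $O(N^{-d})$ for every $d$, uniformly over admissible matrices.

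If $P$ is a homogeneous polynomial of degree $n$ in the entries of $Z$ and $\bar Z$, let $\wick P$ be its projection on the $n$th Wiener chaos, and extend this map linearly (see \cite{Ja}). Write $\partial_{ij}=\partial/\partial Z_{ij}$, with $\bar\partial_{ij}=\partial_{ij}$ in the real case. These derivatives commute with $P\mapsto\wick P$, and
\begin{equation}\label{eq:wick}
Z_{ij}\,\wick P=\wick{Z_{ij}P}+N^{-1}\wick{\bar\partial_{ij}P},\qquad
\bar Z_{ij}\,\wick P=\wick{\bar Z_{ij}P}+N^{-1}\wick{\partial_{ij}P}.
\end{equation}
The last terms are sums of \emph{contractions} of the new factor with one factor of $P$.

\begin{lemma}[Integration by parts along orbits]\label{lem:ibp}
Let $A\in\K^{N\times N}$, $M=\beta A+\alpha Z$, and let $B$ be a matrix of polynomials. Define $W,W'$ by $[M,\wick B]=\wick W$ and $[M^*,\wick B]=\wick{W'}$. Then, for every spectral $g$,
\[
E\big[g(M)\,\wick{\tr(Z^*W)}\big]=E\big[g(M)\,\wick{\tr(ZW')}\big]=0.
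\]
\end{lemma}
\noindent{\it Proof}.
For $U\in\K^{N\times N}$, the maps $M\mapsto e^{-sU}Me^{sU}$ preserve $g$ and Lebesgue measure. Differentiating at $s=0$, and using both $U$ and $iU$ in the complex case, gives
\[
\int g(M)\sum_{i,j}\frac{\partial}{\partial M_{ij}}\big([M,U]_{ij}\varphi(M)\big)\,dM=0
\]
for all Schwartz functions $\varphi$. Take for $U$ a matrix unit, take for $\varphi$ the corresponding entry of $\wick B$ times the density of $M$, and sum. We obtain $E[g(M)\sum_{i,j}(\bar Z_{ij}-N^{-1}\partial_{ij})\wick{W_{ij}}]=0$, which is the first identity by \eqref{eq:wick}. For the second, apply the first to $B^*$ and conjugate.
\qed

Let $\mathcal T$ be the complex span of the words in four letters $a,\bar a,z,\bar z$, including the empty word $\varnothing$. We call $z,\bar z$ the \emph{Gaussian} letters. Juxtaposition denotes concatenation, and $\|\cdot\|_2$ is the norm for which words are orthonormal. Define a symmetric bilinear form on letters by $(a,\bar a)=(z,\bar z)=1$, all other pairings being zero, and set
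\[
y\cdot(y'w)=yy'w+(y,y')w,\qquad (wy')\cdot y=wy'y+(y',y)w,\qquad y\cdot\varnothing=\varnothing\cdot y=y .
\]
This is the Fock space model of two free circular elements $a,z$ with adjoints $\bar a,\bar z$, see \cite{MS}. The dot extends to their associative product, the coefficient of $\varnothing$ is a trace $\tau$, and $\|\cdot\|_2$ is the norm of $L^2(\tau)$. Put
\[
m=\beta a+\alpha z,\qquad x=\beta z-\alpha a,\qquad\text{so that}\qquad z=\alpha m+\beta x,\qquad a=\beta m-\alpha x,
\]
and likewise with bars. The words in $m,\bar m,x,\bar x$ form another orthonormal basis, and $(m,\bar m)=1$, $(m,\bar x)=0$.

Let $\mathcal A$ be the span of the words in $a,\bar a$. With the dot product it is the algebra of noncommutative polynomials in $a,\bar a$. So each $b\in\mathcal A$ has a value $b(A)$ at $(a,\bar a)=(A,A^*)$. For a general word $w$, we define $w(A,Z)$ by evaluating in this way each maximal subword in $a,\bar a$, and replacing $z,\bar z$ by $Z,Z^*$.

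Let $\mathcal T_+$ be the span of the words containing a Gaussian letter. Such a word is uniquely written $ryb$, with $y$ Gaussian and $b\in\mathcal A$. The \emph{relations} are the elements
\[
R(p,q)=p\,\bar z\,(m\cdot q)-(p\cdot m)\,\bar z\,q,\qquad
\bar R(p,q)=p\,z\,(\bar m\cdot q)-(p\cdot\bar m)\,z\,q
\]
of $\mathcal T_+$, where $p,q$ are words and $p\ne\varnothing$. They will turn out to be the leading terms in Lemma \ref{lem:ibp} when $B$ has rank one. Write $\mathcal R$ for their span and $\equiv$ for congruence modulo $\mathcal R$. We have $wR(p,q)=R(wp,q)$, and $R(p,q)\cdot b=R(p,q\cdot b)$ for $b\in\mathcal A$, and similarly for $\bar R$. Hence congruences are preserved by concatenation on the left and by multiplication by $\mathcal A$ on the right.

If $p$ is a single letter, then $R(p,\varnothing)+\bar R(p,\varnothing)=p\sigma-(p,m)\bar z-(p,\bar m)z$, where
\[
\sigma=\beta(\bar za+\sigma'),\qquad \sigma'=z\bar a-a\bar z-\bar az.
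\]
In particular,
\begin{equation}\label{eq:unit}
\bar z\equiv\bar m\sigma,\qquad \alpha\bar z\equiv\bar z\sigma,\qquad \alpha z\equiv z\sigma .
\end{equation}

The next lemma is all that the main proof needs from random matrix theory.

\begin{lemma}\label{lem:reg}
There is $C_0=C_0(\gamma)$ with the following property. Fix $\delta>0$ and a finite set $\mathcal W$ of nonempty words in $a,\bar a$. If $X$ is admissible then, on an overwhelming event, every $A$ with $\|A-X\|\le N^{-1/8}$ satisfies
\begin{align}
\|A^n\|&\le C_0\gamma^n\qquad(n\ge0),\label{eq:pow}\\
|N^{-1}\tr w(A)|&\le\delta\qquad(w\in\mathcal W).\label{eq:tr}
\end{align}
\end{lemma}
\noindent{\it Proof}.
We use the following case of \cite[Theorem 4.7]{AEKN}. For fixed $\zeta\in\C$ and $\varepsilon>0$, it is an overwhelming event that all singular values of $X-\zeta$ lie within $\varepsilon$ of the spectrum of $|a-\zeta|$, where $a$ is circular. A circular element has norm $2$ and spectral radius $1$. Using a finite net of values of $\zeta$, we get $\|A\|\le3$ and $\|(\zeta-A)^{-1}\|\le C(\gamma)$ for all $|\zeta|\ge\gamma$. Cauchy's formula then gives \eqref{eq:pow}.

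By the classical moment computation, $X$ converges in $*$-moments to a circular element. So $EN^{-1}\tr w(X)\to\tau(w)=0$, uniformly over admissible $X$. Resampling one row is a rank one perturbation, and changes $\tr w(X)$ by a quantity bounded in every $L^n$. By Burkholder's inequality, $N^{-1}\tr w(X)$ is within $O(N^{-1/2})$ of its mean in every $L^n$. This gives \eqref{eq:tr}.
\qed

For $b\in\mathcal A$, let $\|b\|$ be the supremum of $\|b(A)\|$ over all square matrices $A$ satisfying \eqref{eq:pow}. The separated completion of $\mathcal A$ is a $C^*$-algebra $\mathfrak A$, in which $\beta a$ has spectral radius less than $1$.

\section{Connection with Voiculescu's difference quotient}\label{sec:free}

Let $\mathcal F$ be the span of the words in $m,\bar m$. For $V=\sum V(p,q)\,p\otimes q$ in $\mathcal F\otimes\mathcal F$ and a letter $y$, write $V[y]=\sum V(p,q)\,pyq$. Define
\[
L(p\otimes q)=p\otimes(m\cdot q)-(p\cdot m)\otimes q .
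\]

\begin{lemma}\label{lem:dense}
The range of $L$ is dense in $\mathcal F\otimes\mathcal F$ for the norm $\|V\|_2+\|V[\bar m]\|_2$.
\end{lemma}
\noindent{\it Proof}.
For $y\in\{m,\bar m\}$, the map $p\otimes q\mapsto(y\cdot p)\otimes q$ commutes with $L$. It is bounded for the norm in question, since it changes $V[\bar m]$ into $y\cdot V[\bar m]-(y,\bar m)\sum_qV(\varnothing,q)q$. The same holds for $p\otimes q\mapsto p\otimes(q\cdot y)$. So it suffices to approximate $\varnothing\otimes\varnothing$.

Let $\Delta w=\sum_{w=p\bar mq}p\otimes q$. This is the free difference quotient \cite{Vo} with respect to $\bar m$. It is a derivation for the dot product, with $\Delta m=0$ and $\Delta\bar m=\varnothing\otimes\varnothing$, and
\begin{equation}\label{eq:sd}
\tau(m\cdot w)=(\tau\otimes\tau)(\Delta w).
\end{equation}
Write $\Delta_1=\Delta\otimes{\rm id}$ and $\Delta_2={\rm id}\otimes\Delta$. Expanding the square gives
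\begin{equation}\label{eq:div}
\|V[\bar m]\|_2^2=\|V\|_2^2+2\,{\rm Re}\sum_{p,r,q}V(p,r\bar mq)\overline{V(p\bar mr,q)}
\le\|V\|_2^2+\|\Delta_1V\|_2^2+\|\Delta_2V\|_2^2 .
\end{equation}

Let $\mathcal M$ be the von Neumann algebra of the circular element $m$. We use $\tau$ also for the trace on its tensor powers. After reversing the words in the first factor, $L$ is left multiplication by the element $1\otimes m-m\otimes1$ of $\mathcal M\,\bar\otimes\,\mathcal M$, which we also denote by $L$. For $\eta>0$ put
\[
G=(LL^*+\eta)^{-1},\qquad \tilde G=(L^*L+\eta)^{-1},\qquad V_\eta=\eta G=1-LL^*G .
\]
Expand $G$ as a geometric series in $\|L\|^2-LL^*$. By the Leibniz rule the series can be differentiated term by term. By \eqref{eq:div}, the pair $(V_\eta,V_\eta[\bar m])$ therefore lies in the norm closure $\mathcal K$ of the affine set
\[
\{(V,V[\bar m]):V\in1-L(\mathcal F\otimes\mathcal F)\}.
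\]

In leg notation the Leibniz rule reads $\Delta_2(PQ)=(\Delta_2P)Q_{13}+P_{12}\Delta_2Q$. Since $\Delta_2L=0$ and $\Delta_2L^*=1$,
\[
\Delta_2G=-(GL)_{12}G_{13},\qquad \Delta_2(L^*G)=(1-L^*GL)_{12}G_{13}=\eta\,\tilde G_{12}G_{13}.
\]
Now $L^*G^2L\le\tilde G$ and $\eta G^2\le G$. Using \eqref{eq:sd}, we get
\[
\|\Delta_2V_\eta\|_2^2=\eta^2\tau\big((L^*G^2L)_{12}(G^2)_{13}\big)
\le\eta\,\tau(\tilde G_{12}G_{13})=\tau\big((1\otimes m)L^*G\big).
\]
Exchanging the two tensor factors changes the sign of $L$ and fixes $G$. So the right side equals $\frac12\tau(LL^*G)\le\frac12$, and the same bound holds for $\Delta_1$. By \eqref{eq:div}, $\|V_\eta[\bar m]\|_2^2\le2$ for all $\eta$.

As $\eta\to0$, $V_\eta$ converges in $L^2$ to the kernel projection of $L^*$. This projection is zero. Indeed, for $|\omega|=1$ let $K_\omega$ be the kernel of $m^*\otimes1-\omega\,1\otimes m^*$ in $L^2(\mathcal M\,\bar\otimes\,\mathcal M)$. By rotation invariance of $m$, these right modules have the same von Neumann dimension. They are linearly independent by the Vandermonde argument, because $1\otimes m^*$ is injective and commutes with $m^*\otimes1$. So the dimensions of any finite number of them add up to at most $1$, and they all vanish.

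Thus $V_\eta\to0$. The bounded family $V_\eta[\bar m]$ then tends to $0$ coefficientwise, hence weakly. A closed convex set is weakly closed, so $(0,0)\in\mathcal K$.
\qed

\section{Representation formulae}\label{sec:rep}

For $r\in\mathcal T$ put $\|r\|_\infty=\sup_{w\ne0}\|wr\|_2/\|w\|_2$, where $w$ ranges over $\mathcal T$. This norm is submultiplicative for concatenation. It dominates $\|r\|_2$, with equality if all words of $r$ have the same length. On $\mathcal T_+$ define the seminorm
\[
\|f\|_+=\inf\Big\{\sum_i\|r_i\|_\infty\|b_i\|:\ f=\sum_ir_iy_ib_i,\ \ y_i\in\{z,\bar z\},\ b_i\in\mathcal A\Big\}.
\]

\begin{lemma}\label{lem:closure}
The letters $z$ and $\bar z$ belong to the closure of $\mathcal R$ for $\|\cdot\|_+$.
\end{lemma}
\noindent{\it Proof}.
Let $\phi$ be a linear form on $\mathcal T_+$ which vanishes on $\mathcal R$ and satisfies $|\phi|\le\|\cdot\|_+$. By the Hahn--Banach theorem, it suffices to prove $\phi(z)=\phi(\bar z)=0$. Exchanging barred and unbarred letters preserves $\mathcal R$ and $\|\cdot\|_+$, and we use this symmetry freely. Iterating the first congruence in \eqref{eq:unit}, and using $\beta^n\|a^n\|\to0$, we find
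\begin{equation}\label{eq:series}
\phi(r\bar zb)=\sum_{j\ge0}\beta^{j+1}\phi\big(r\,\bar m^{j+1}(\sigma'\cdot a^j\cdot b)\big),\qquad r\in\mathcal T,\ b\in\mathcal A.
\end{equation}

\emph{Step 1. We show that $\phi(ryb)=0$ whenever $y$ is Gaussian, $b\in\mathcal A$, and $r$ is a word in $m,\bar m,x,\bar x$ containing $x$ or $\bar x$.}
Write $r=wx'p$ with $x'\in\{x,\bar x\}$ and $p\in\mathcal F$. Let $q\in\mathcal F$, and let $f\in\mathcal T_+$ satisfy $m\cdot f=mf$. Since $(x',m)=0$, for all $p',q'\in\mathcal F$ we have
\[
R(wx'p',q'f)=wx'\,\big(L(p'\otimes q')\big)[\bar z]\,f .
\]
By Lemma \ref{lem:dense}, therefore,
\[
r\bar zqf\equiv wx'\big(\alpha V[\bar m]+\beta V[\bar x]\big)f
\]
with $\|V\|_2$ and $\|V[\bar m]\|_2$ as small as we wish. A word can be cut in only one way at its last, or its last two, letters from $\{x,\bar x\}$. Hence $\|x'V[\bar m]\|_\infty=\|V[\bar m]\|_2$ and $\|x'V[\bar x]\|_\infty=\|V\|_2$. We conclude that $\phi(r\bar zqf)=0$.

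By \eqref{eq:unit}, $\alpha\phi(r\bar zb)=\beta\phi(r\bar z\bar z(a\cdot b))+\beta\phi(r\bar z(\sigma'\cdot b))$. Apply \eqref{eq:series} to the last $\bar z$ of the first term. We obtain a series of multiples of terms $\phi(r\bar z\bar m^jf')$, where $j\ge0$ and $f'$ is one of
\[
zb',\qquad a\bar zb',\qquad \bar azb'=\beta\bar mzb'-\alpha\bar xzb'\qquad(b'\in\mathcal A).
\]
Since $(m,z)=(m,a)=(m,\bar x)=0$, all these terms vanish by the previous paragraph. The case $y=z$ is symmetric.

\emph{Step 2. Reduction to commuting variables.}
Abbreviate $m,\bar m$ to $\wo1,\wo2$. For a word $w$ in these letters put $F(w\wo1,b)=\phi(wzb)$ and $F(w\wo2,b)=\phi(w\bar zb)$. By Step 1, in computing $\phi(ryb)$ we may replace $z,\bar z,a,\bar a$ inside $r$ by $\alpha m,\alpha\bar m,\beta m,\beta\bar m$.

Let $p,q$ be nonempty words in $\wo1,\wo2$. Let $\hat q$ be $q$ with its last letter replaced by the corresponding Gaussian letter. After division by $\alpha$, the identity $\phi(R(p,\hat qb))=0$ reads
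\[
F(p\wo{21}q,b)-F(p\wo{12}q,b)=\big(\mathbf 1_{p\text{ ends with }\wo2}-\mathbf 1_{q\text{ begins with }\wo2}\big)F(pq,b).
\]
(If $q=\wo2$, use $(m,\bar z)=\alpha$.) So the following substitutions can be made anywhere in the first argument of $F$:
\begin{equation}\label{eq:rules}
\wo{1211}\sim\wo{1121},\qquad \wo{2122}\sim\wo{2212},\qquad
\wo{1122}\sim\wo{1212}+\wo{12},\qquad \wo{2211}\sim\wo{2121}+\wo{21}.
\end{equation}
They imply $\wo{112}^j\wo1\sim\wo{12}^j\wo{11}$ for $j\ge1$, where exponents apply to single letters. For $j=1$ this is the first rule. For $j\ge2$, the last two rules turn the two sides into
\[
\wo{1212}^{j-1}\wo1+\wo{12}^{j-1}\wo1\qquad\text{and}\qquad\wo{12}^{j-1}\wo{121}+\wo{12}^{j-1}\wo1,
\]
and these agree by the second rule. By symmetry, any letter can thus be moved between runs of that letter, as long as no run is emptied.

Let $\mu,\nu$ be commuting variables. Define linear forms on $\C[\mu,\nu]\otimes\mathcal A$ by
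\[
\Lambda_2(\mu^k\nu^lb)=F(\wo1^{k+1}\wo2^{l+1},b),\qquad
\Lambda_1(\mu^k\nu^lb)=F(\wo1^{k+1}\wo2^{l+1}\wo1,b).
\]
For a word $w$ put $P_w=\mu^{n_{11}}\nu^{n_{22}}(\mu\nu-1)^{n_{12}}$, where $n_{ij}$ counts the adjacent pairs $ij$ in $w$. If $w$ begins with $\wo1$, contains $\wo2$ and ends with the letter $j$, then
\begin{equation}\label{eq:normal}
F(w,b)=\Lambda_j\Big(\frac{P_w}{\mu\nu-1}\,b\Big).
\end{equation}
For two or three runs this follows by moving letters. With more runs, reduce the second and third runs to single letters, apply $\wo{1212}\sim\wo{1122}-\wo{12}$, and use induction on the number of runs.

Next, $\phi(R(p,b))=0$ reads
\[
\beta F(p\wo2,a\cdot b)+\alpha^2F(p\wo{21},b)=F(p\wo{12},b)+\mathbf 1_{p\text{ ends with }\wo2}\,F(p,b),
\]
and $\phi(\bar R(p,b))=0$ is the symmetric identity. Take $p=\wo1^{k+1}\wo2^l$ in the first and $p=\wo1^{k+1}\wo2^{l+1}$ in the second. By \eqref{eq:normal}, for all $Q\in\C[\mu,\nu]\otimes\mathcal A$,
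\begin{equation}\label{eq:two}
\Lambda_2\big((\mu-\beta a)\cdot Q\big)=\alpha^2\Lambda_1(Q),\qquad
\Lambda_1\big((\nu-\beta\bar a)\cdot Q\big)=\alpha^2\Lambda_2\big((\mu\nu-1)Q\big).
\end{equation}
Consequently $\Lambda_2(H\cdot Q)=0$ for all $Q$, where
\[
H=(\mu-\beta a)\cdot(\nu-\beta\bar a)+\alpha^4(1-\mu\nu).
\]

\emph{Step 3. Inversion of $H$.}
Let $\mathcal U$ be the set of polynomials $\mu^k\sum_wc_wP_w$, where $k\ge0$, $\sum|c_w|^2\le1$, and the words $w$ have a common length and begin and end with $\wo2$. It contains $1,\mu,\nu$. It is stable under products, as one sees by gluing words along a common end letter. So the gauge of its absolutely convex hull is a submultiplicative seminorm on $\C[\mu,\nu]$. Let $\mathfrak B$ be the separated completion.

By \eqref{eq:normal}, $\Lambda_2(\mu^kP_wb)=F(\wo1^{k+1}w,b)$ for such $w$. Since the lengths agree, $|\Lambda_2(Pb)|\le\|b\|$ for $P\in\mathcal U$. Thus $\Lambda_2$ extends continuously to the projective tensor product $\mathfrak B\hat\otimes\mathfrak A$.

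A character of $\mathfrak B$ is evaluation at a point $(\mu,\nu)\in\C^2$ where all members of $\mathcal U$ have modulus at most $1$. Hence $|\mu|,|\nu|\le1$, and for all $n$
\[
(T^n)_{22}=\sum_{|w|=n+1}|P_w(\mu,\nu)|^2\le1,\qquad
T=\begin{pmatrix}|\mu|^2&|1-\mu\nu|\\|1-\mu\nu|&|\nu|^2\end{pmatrix},
\]
the sum being over words which begin and end with $\wo2$. If $\mu\nu=1$, then $\nu=\bar\mu$. Otherwise the top eigenvector of $T$ has nonzero coordinates, so $T\le I$ and
\[
0\le\det(I-T)=-|\mu-\bar\nu|^2 .
\]
In both cases $\nu=\bar\mu$, and the value of $H$ at the character is
\[
(\mu-\beta a)\cdot(\mu-\beta a)^*+\alpha^4(1-|\mu|^2).
\]
This is invertible in $\mathfrak A$. For $|\mu|<1$ it is bounded below by a positive scalar, and for $|\mu|=1$ the element $\mu-\beta a$ is invertible.

The argument of Bochner and Phillips \cite{BP} now shows that $H$ is right invertible in $\mathfrak B\hat\otimes\mathfrak A$. If not, $H$ lies in a maximal right ideal. By Schur's lemma and the Gelfand--Mazur theorem, the central subalgebra $\mathfrak B$ acts on the quotient module through a character. The ideal then contains the value of $H$ at this character, which is invertible, a contradiction.

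Hence $\Lambda_2=0$, and $\Lambda_1=0$ by \eqref{eq:two}. By \eqref{eq:normal} and symmetry, $F$ vanishes on all words containing both letters. Only such words occur in \eqref{eq:series} with $r=b=\varnothing$. So $\phi(\bar z)=0$, and likewise $\phi(z)=0$.
\qed

\begin{theorem}[Representation of a Gaussian letter]\label{thm:rep}
Let $0<t<1$. Each $y\in\{z,\bar z\}$ can be written as a finite sum
\begin{equation}\label{eq:rep}
y=\sum_ir_iy_ib_i+S,\qquad\text{with}\qquad\sum_i\|r_i\|_2\|b_i\|\le\frac1{16}.
\end{equation}
Here $y_i\in\{z,\bar z\}$ and $b_i\in\mathcal A$. Each $r_i$ is a nonzero combination of words which begin with a Gaussian letter and contain the same number of Gaussian letters. The term $S$ is a combination of relations $R(p,q)$ and $\bar R(p,q)$ in which $p$ begins with a Gaussian letter.
\end{theorem}
\noindent{\it Proof}.
By Lemma \ref{lem:closure}, each Gaussian letter is congruent to a sum $\sum r_iy_ib_i$ with $\sum\|r_i\|_\infty\|b_i\|\le\frac12$. Start from $y\equiv\alpha^{-1}y\sigma$ and substitute these sums $j$ times for the last Gaussian letter. All words, and the first arguments of all relations used, begin with $y$. The result satisfies $\sum\|r_i\|_2\|b_i\|\le C2^{-j}$, and its words have length $O(j)$. Splitting each $r_i$ according to the number of Gaussian letters costs a factor $O(j)$. Take $j$ large.
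\qed

\section{Conditional expectations given the spectrum}\label{sec:cond}

Fix the two representations \eqref{eq:rep}. Call $A\in\K^{N\times N}$ \emph{regular} if it satisfies \eqref{eq:pow} and \eqref{eq:tr}, for a set $\mathcal W$ large enough and a number $\delta$ small enough in terms of these representations. In this section $A$ is regular, $M=\beta A+\alpha Z$, and $g$ is spectral.

A \emph{diagram} $\Gamma$ is a scalar times a product of \emph{open} and \emph{closed chains},
\[
v^TZ_1C_1Z_2\cdots C_{j-1}Z_ju\qquad\text{and}\qquad\tr(Z_1C_1\cdots Z_jC_j),\qquad j\ge1.
\]
Each \emph{factor} $Z_i$ has one of two \emph{types}, $Z$ or $Z^*$. The \emph{links} $C_i$ are deterministic matrices and the \emph{caps} $u,v$ are deterministic vectors. We also allow disjoint segments $Z_hC_h\cdots Z_{h'}C_{h'}$ to be replaced by \emph{blocks}. A block is one of the finitely many matrices $r_i(A,Z)$ from \eqref{eq:rep} or, in the real case, its transpose, read in the opposite direction. A block occupies a definite number of factors and links. A diagram with $n$ factors and $k$ open chains has $n-k$ links.

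The \emph{weight} $|\Gamma|$ is the product of the modulus of the scalar, the Euclidean norms of the caps, the operator norms of the links outside blocks, and $2\|r_i\|_2$ for each block. We use two properties of blocks.

First, a block can be \emph{broken}, that is, expanded into its words. This multiplies the total weight by at most a constant. Second, a block with $j$ factors is described by a tensor in $(\C^2\otimes\C^{N\times N})^{\otimes j}$, which records types and links. Its Euclidean norm is at most $2\|r_i\|_2N^{j/2}$. Indeed, by \eqref{eq:tr} the finitely many matrices $w(A)$ involved are nearly orthonormal for $N^{-1}\tr$.

\begin{lemma}\label{lem:mom}
Fix an even integer $\ell\ge2$. For $N$ large, every diagram with $n\le\log^3N$ factors and $c$ chains, of which $k$ are open, satisfies
\[
\big(E|\wick\Gamma|^\ell\big)^{1/\ell}\le2(2\ell n)^cN^{-k/2}|\Gamma|.
\]
\end{lemma}
\noindent{\it Proof}.
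Take $\ell$ copies of $\Gamma$, half of them conjugated. By Wick's formula \cite{Ja}, $E|\wick\Gamma|^\ell$ is a sum over \emph{gluings}. A gluing pairs the $\ell n$ factors, with no pair inside one copy. Each pair contributes $1/N$ and identifies the two matrix indices of one factor with those of the other, in one of two orders. Given the order, the two types are required either to agree or to differ, so they too are summed as a single index.

In a gluing, the links and caps form paths and cycles. Consecutive links belong to different copies, so every cycle has length at least two. Call a link \emph{matched} if it lies on a cycle of length two, and let $s$ be the number of unmatched links. Break all blocks containing an unmatched link, at a cost $C^s$.

The paths and the longer cycles now involve no blocks. They are bounded by the weights of their links and caps, times $N$ for each of the at most $s/3$ cycles. What remains is a contraction of blocks, matched links and type vectors, in which every index is shared by two different tensors. By Cauchy--Schwarz it is at most the product of their Euclidean norms. This is at most the product of their weights, times $N^{1/2}$ for each matched link. So the gluing contributes at most
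\[
C^sN^{-\ell n/2}N^{s/3}N^{(\ell(n-k)-s)/2}|\Gamma|^\ell=C^sN^{-s/6}N^{-\ell k/2}|\Gamma|^\ell .
\]

There are at most $(\ell n)^s$ choices of unmatched links. Cutting them leaves at most $\ell c+s$ connected pieces. The partner and the order chosen at one factor determine those at the next factor across a matched link. So there are at most $(2\ell n)^{\ell c+s}$ gluings for each choice. It remains to note that $\sum_s(2C\ell^2n^2N^{-1/6})^s\le2$ for $N$ large.
\qed

Put $\mathcal E(\Gamma)=E[g(M)\wick\Gamma]$. Call a diagram \emph{reducible} if the last factor of some open chain lies outside the blocks.

\begin{lemma}\label{lem:step}
Let $\Gamma$ be reducible, with $n$ factors and $c$ chains, of which $k$ are open. Then $\mathcal E(\Gamma)$ is a finite sum of terms $\mathcal E(\Gamma')$. Each $\Gamma'$ has at most $n+C$ factors, and is reducible unless it has no open chain. The $\Gamma'$ fall into three classes:
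\begin{itemize}
\item[(a)] $k$ open chains, $c$ chains, and total weight at most $|\Gamma|/4$;
\item[(b)] $k-1$ open chains, at most $c$ chains, and total weight at most $Ck|\Gamma|/N$;
\item[(c)] $k$ open chains, at most $c+1$ chains, and total weight at most $Cn|\Gamma|/N$.
\end{itemize}
The constant $C$ does not depend on $\Gamma$.
\end{lemma}
\noindent{\it Proof}.
Write $\Gamma=\psi\,y(A,Z)u$, where $y$ is a Gaussian letter, $u$ is a cap, and the row vector $\psi$ contains everything else. Put $\Gamma[f]=\psi f(A,Z)u$ and substitute \eqref{eq:rep}. The terms $\Gamma[r_iy_ib_i]$ are reducible diagrams with one new block and with cap $b_i(A)u$. Their total weight is at most $|\Gamma|/8$, and we put them in class (a).

It remains to treat $\mathcal E(\Gamma[R(p,q)])$ for the finitely many relations in $S$; the case of $\bar R$ is symmetric.Write $p,q$ also for $p(A,Z),q(A,Z)$, and apply Lemma \ref{lem:ibp} with $B=(qu)(\psi p)$. By \eqref{eq:wick},
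\[
0=\mathcal E(\psi pZ^*Mqu)-\mathcal E(\psi pMZ^*qu)+\text{contraction terms}.
\]
In a contraction term, the factor $\alpha Z$ of the displayed $M$ is contracted with a factor of $\psi$, $p$ or $q$, never with the displayed $Z^*$. First break the blocks, at most two, which contain this partner or an adjacent link. The contraction then deletes the two factors, multiplies by $\alpha/N$, and joins the four loose ends in pairs. In the real case this may reverse and transpose part of a chain. The number of connected pieces increases by at most one.

One of the two junctions remains attached to the displayed $Z^*$. So at most one piece is left without factors, and it arises from the other junction alone. There are three cases.

\emph{A link is closed on itself.} This happens exactly when $q=w\bar zq'$ in the first term, or $p=p'\bar zw$ in the second, where $w$ is a word in $a,\bar a$ and the partner is the indicated $\bar z$. (Since $p$ begins with a Gaussian letter, this partner cannot lie in $\psi$.) The result is $\alpha N^{-1}\tr w(A)$ times $\Gamma[p\bar zq']$, respectively times $-\Gamma[p'\bar zq]$. The terms with $w=\varnothing$, together with the two uncontracted terms, make up exactly $\mathcal E(\Gamma[R(p,q)])$. By \eqref{eq:tr}, the terms with $w\ne\varnothing$, summed over $S$, have total weight at most $C\delta|\Gamma|\le|\Gamma|/8$. We put them in class (a).

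\emph{Two caps are joined.} This can happen for at most $2k$ partners. The two caps give a scalar bounded by the product of their norms. We obtain class (b).

\emph{Every piece contains a factor.} There are at most $n+C$ partners, and links and caps are only multiplied together. We obtain class (c).

In the last two cases, break one more block if this is needed to make the diagram reducible.
\qed

\begin{theorem}\label{thm:cond}
Fix $k\ge1$ and $\rho>1$. For every regular $A$, every spectral $g$ and every product $P$ of $k$ entries of $Z$ or $Z^*$,
\[
\big|E[g(M)\wick P]\big|\le CN^{-k}\big(E|g(M)|^\rho\big)^{1/\rho}.
\]
\end{theorem}

By duality, $E[\,\wick P\,|\,\lambda(M)]$ is $O(N^{-k})$ in every $L^\ell$ with $\ell<\infty$, whereas $\wick P$ has size $N^{-k/2}$.

\smallskip
\noindent{\it Proof}.
We may assume $N$ large. Choose an even $\ell\ge\rho/(\rho-1)$. The monomial $P$ is a reducible diagram of weight $1$ with $k$ open chains. Apply Lemma \ref{lem:step} for $J=\lfloor\log^2N\rfloor$ rounds, setting aside each diagram which has no open chain.

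Consider a diagram $\Gamma$ produced in round $j$, with $k'$ open chains, whose history includes $h$ steps of class (c). It has $O(j)$ factors and at most $k+h$ chains. Give it the \emph{cost}
\[
|\Gamma|\,N^{h/2}(K/N)^{k'},
\]
where $K\ge1$ is a constant. The three classes in Lemma \ref{lem:step} multiply the cost by at most $1/4$, $Ck/K$ and $CN^{-1/2}\log^2N$. For $K$ and $N$ large these add up to at most $1/2$. So the diagrams produced in round $j$ have total cost at most $2^{-j}(K/N)^k$.

By H\"older's inequality and Lemma \ref{lem:mom}, in which $2\ell n\le\sqrt N$,
\[
|\mathcal E(\Gamma)|\le Cj^kN^{k'/2}\,{\rm cost}(\Gamma)\,\big(E|g(M)|^\rho\big)^{1/\rho}.
\]
Apart from the last factor, the diagrams set aside therefore contribute at most $CN^{-k}\sum_jj^k2^{-j}$. Those still present after round $J$ contribute at most $CJ^k2^{-J}N^{-k/2}=O(N^{-k})$.
\qed

\section{Information bounds for the spectrum}\label{sec:info}

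Let $\mathcal Q$ be the class of matrices obtained from an admissible one by setting at most three prescribed entries to zero. Put $\|g\|_\rho^*=\sup_{Y\in\mathcal Q}(E|g(Y_t)|^\rho)^{1/\rho}$. The next proof uses Lindeberg's replacement scheme. Its treatment of third moments is a form of the unmatched index argument, see \cite{SX}.

\begin{lemma}\label{lem:swap}
Fix $\rho>1$ and $d\ge1$. For all $X,X'\in\mathcal Q$ and all spectral $g$ with $|g|\le1$,
\[
|Eg(X_t)-Eg(X'_t)|\le CN^{-1/2}\big(\|g\|^*_\rho+N^{-d}\big).
\]
\end{lemma}
\noindent{\it Proof}.
Put $\epsilon=\|g\|_\rho^*+N^{-d}$. Regard $\hat g(A)=Eg(\beta A+\alpha Z)$ as a smooth function of the variables $\sqrt NA_{ij}$ and their conjugates. Differentiating the Gaussian density shows that each derivative of order $k$ has the form
\[
\partial^k\hat g(A)=(\beta\sqrt N/\alpha)^kE[g(\beta A+\alpha Z)\wick P],
\]
with $P$ as in Theorem \ref{thm:cond}. It is bounded by a constant for all $A$, and by $CN^{-k/2}$ for regular $A$.

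On an overwhelming event, all entries of an admissible matrix have modulus at most $N^{-1/4}$. By Lemma \ref{lem:reg}, it is therefore an overwhelming event that the matrix stays regular when up to three entries are moved towards zero. Theorem \ref{thm:cond} and Jensen's inequality give
\begin{equation}\label{eq:der}
|E\,\partial^k\hat g(Y)|\le CN^{-k/2}\epsilon,\qquad Y\in\mathcal Q .
\end{equation}
For the same reason, if $\hat g$ or one of its derivatives is expanded about zero in these entries, the Taylor remainder of order $n$ has expectation $O(N^{-n/2})$. We take $n\ge2d+9$ throughout, so that remainders are $O(N^{-9/2}\epsilon)$.

By \eqref{eq:der}, restoring an entry which was set to zero changes $E\hat g$ by $O(N^{-1/2}\epsilon)$. So we may suppose that $X$ and $X'$ are admissible. Replace the entries of $X$ by those of $X'$ one at a time. At the entry $e$, expand about the intermediate matrix $Y$ in which this entry is zero.

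Terms of order at most two cancel, so a diagonal entry costs $O(N^{-3/2}\epsilon)$. For $e=(i,j)$ with $i\ne j$, the term involving $E|\xi_e|^4$ also cancels, and the terms of order at least five are $O(N^{-5/2}\epsilon)$. It remains to prove
\begin{equation}\label{eq:odd}
|E\Psi(Y)|\le CN^{-5/2}\epsilon,
\end{equation}
where $\Psi=\partial_e^3\hat g$ in the real case, and $\Psi=\partial_e^k\bar\partial_e^{\,l}\hat g$ with $k\ne l$ and $k+l\in\{3,4\}$ in the complex case.

Choose $\omega\in\K$ with $\omega^{k-l}=-1$ (in the real case, $\omega=-1$). Let $S_i$ denote composition with conjugation by the diagonal matrix having $\omega$ at position $i$ and $1$ elsewhere. The function $\hat g$ is invariant under such conjugations. So $S_i\Psi=S_j\Psi=-\Psi$, and
\[
4\Psi=(1-S_i)(1-S_j)\Psi .
\]
Each of $S_i,S_j$ is a product of $2N-2$ commuting operations, each multiplying one entry by $\omega$ or $\bar\omega$. These operations preserve admissibility, and they preserve the moments of order at most two. Telescoping both products writes $4E\Psi(Y)$ as a sum of $O(N^2)$ expectations of double differences, taken in entries $e'$ and $e''$.

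A difference in the zero entry $e$ vanishes. If $e'\ne e''$, expand in these two entries. Only monomials of degree at least three in each survive, so the term is $O(N^{-9/2}\epsilon)$ by \eqref{eq:der}. The one remaining term, with $e'=e''=(j,i)$, is $O(N^{-3}\epsilon)$ in the same way. This proves \eqref{eq:odd}, and summing over $e$ proves the lemma.
\qed

\begin{theorem}\label{thm:main}
Fix $0<t<1$. Let $X$ and $X'$ be admissible over the same field and with the same $\kappa$.
\begin{itemize}
\item[(i)] One has $d_{TV}(\lambda(X_t),\lambda(X'_t))\le CN^{-1/2}$. Moreover, for fixed $0<\varepsilon<1/2$ and $d\ge1$, and for every Borel set $\mathcal S$,
\[
\big|P(\lambda(X_t)\in\mathcal S)-P(\lambda(X'_t)\in\mathcal S)\big|
\le CN^{-1/2+\varepsilon}P(\lambda(X'_t)\in\mathcal S)+CN^{-d}.
\]
\item[(ii)] If $\kappa=3$ and $\K=\R$, or $\kappa=2$ and $\K=\C$, then
\[
D\big(\lambda(X_t)\,\|\,\lambda(Z)\big)\le C/N .
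\]
\end{itemize}
The constants depend only on $t$, on the moment bounds, and on $\varepsilon,d$ where these appear.
\end{theorem}
\noindent{\it Proof}.
The total variation bound is immediate from Lemma \ref{lem:swap}. Let $0\le g\le1$ be spectral and put $\pi=\sup_{Y\in\mathcal Q}Eg(Y_t)$. Choose $\rho$ with $d(1-1/\rho)=\varepsilon$. Then $\|g\|_\rho^*\le\pi^{1/\rho}\le N^\varepsilon(\pi+N^{-d})$, so that
\[
|Eg(Y_t)-Eg(X'_t)|\le CN^{-1/2+\varepsilon}(\pi+N^{-d}),\qquad Y\in\mathcal Q.
\]
Taking the supremum over $Y$ gives, for $N$ large,
\begin{equation}\label{eq:dom}
\pi\le2Eg(X'_t)+N^{-d}.
\end{equation}
Inserting this in the previous inequality proves (i).

For (ii), enlarge the $c_n$ if necessary and take for $X'$ a Ginibre matrix, so that $X'_t$ has the law of $Z$. Write $P_1,P_0$ for the laws of $\lambda(X_t),\lambda(Z)$, write $E_1,E_0$ for the corresponding expectations, and let $\Phi=dP_1/dP_0$.

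The density of $X_t$ with respect to the law of $Z$, at a matrix $M$, is at most $\alpha^{-2N^2}\exp(N\tr MM^*)$. The function $\Phi$ is its conditional expectation given the spectrum, and $s\mapsto s\log_+^2s$ is convex. Hence
\[
E_1\log_+^2\Phi\le CN^4 .
\]
In particular we may assume $N$ large. Since $P_0(\Phi>3)\le\frac13P_1(\Phi>3)$, inequality \eqref{eq:dom} gives
\begin{equation}\label{eq:tail}
P_1(\Phi>3)\le3N^{-d}.
\end{equation}

Let $\chi=E_0[(\Phi-1)^2\mathbf 1_{\Phi\le3}]$ and $g=\frac12(\Phi-1)\mathbf 1_{\Phi\le3}$. Then $|g|\le1$ and $E_1g-E_0g=\chi/2$. By \eqref{eq:dom} applied to $g^2$, we have $(\|g\|_2^*)^2\le\chi+N^{-d}$. Lemma \ref{lem:swap} now yields $\chi\le CN^{-1/2}(\chi+N^{-d})^{1/2}$, whence
\begin{equation}\label{eq:chi}
\chi\le C/N .
\end{equation}
Finally, by Cauchy--Schwarz and \eqref{eq:tail} with $d=6$,
\[
D(P_1\|P_0)=E_0[\Phi\log\Phi-\Phi+1]\le\chi+E_1[\mathbf 1_{\Phi>3}\log\Phi]\le C/N .
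\]
This proves (ii).
\qed

\begin{remark}{\rm
The rates are optimal. Take i.i.d.\ real entries with $\kappa=3$ and $E\xi^3\ne0$. Expanding the characteristic function of the trace gives
\[
E\sin(\tr X_t)=-\frac{t^{3/2}E\xi^3}{6\sqrt{eN}}+O(1/N),
\]
while $E\sin(\tr Z)=0$. So the total variation distance is at least of order $N^{-1/2}$. By Pinsker's inequality, the relative entropy is at least of order $1/N$. In the complex case, use the real part of the trace.

The condition on $\kappa$ is necessary. For i.i.d.\ entries and a smooth compactly supported real test function $f$, the centered sum of $f$ over the eigenvalues is asymptotically Gaussian \cite{CESc,CESr}. Its limiting variance is an affine function of the fourth cumulant of the entries. The slope is nonzero when $f$ has different averages on the unit disc and on the unit circle. The fourth cumulant for $X_t$ is $t^2$ times that for $X$. Hence $d_{TV}(\lambda(X_t),\lambda(Z))$ cannot tend to zero unless $\kappa$ has the Gaussian value.}
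\end{remark}

We close with two exact features of the Ginibre ensembles which can now be transferred.

\begin{cor}
Fix $0<t<1$, and let $X$ be admissible with the Gaussian value of $\kappa$.
\begin{itemize}
\item[(i)] If $\K=\C$, there is a coupling under which, with probability $1-O(N^{-1/2})$, the multiset $\{N|\zeta|^2:\zeta\in\lambda(X_t)\}$ coincides with a family of independent Gamma variables with shape parameters $1,\ldots,N$.
\item[(ii)] If $\K=\R$, the expected number of real eigenvalues of $X_t$ is $\sqrt{2N/\pi}+\frac12+O(N^{-1/4})$.
\end{itemize}
\end{cor}
\noindent{\it Proof}.
For $Z$, assertion (i) holds with probability one, by Kostlan's theorem \cite{Ko}. Apply Theorem \ref{thm:main}(i).

Let $n_\R$ be the number of real eigenvalues. Under $P_0$ it has mean $\sqrt{2N/\pi}+\frac12+O(N^{-1/2})$ by \cite{EKS}, and variance $O(\sqrt N)$ by \cite{FN}. We have
\[
E_1n_\R-E_0n_\R=E_0[(\Phi-1)(n_\R-E_0n_\R)].
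\]
The event $\{\Phi\le3\}$ contributes $O(N^{-1/4})$ by \eqref{eq:chi} and Cauchy--Schwarz. Its complement contributes $O(N^{1-d})$ by \eqref{eq:tail}.
\qed

\end{document}
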